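# Where Gradient Descent Stops on the Reverse Fisher Divergence: Local Minima Far Outside a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) on the *reverse Fisher divergence* is known to bring every component of a student Gaussian mixture to a teacher mean, provided the teacher is well separated and the student starts on a very large sphere. We ask where GD can stop from other initializations. For a teacher with $m$ means of diameter $\delta_{\max}$ in $\mathbb R^d$, we prove that GD from *any initialization* comes within distance $O(\min\{d^{1/4},\sqrt{\log m}\}\,\delta_{\max})$ of the teacher, up to an additive logarithm. This radius is sharp. There are arbitrarily well-separated teachers with an attracting strict local minimum that far *outside the convex hull of their means*, and it persists for every number of student components. The effect needs high dimension. If the teacher means span at most seven dimensions and are logarithmically separated, every second-order stationary point places each student mean exponentially close to a teacher mean. The proofs use an exact representation of the loss through a smoothed convex function and its Laplacian.

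## 1 Introduction

Score matching fits a student density $p_\mu$ to a teacher density $\bar p$ by comparing the gradients of their logarithms (Hyvärinen, 2005). Averaging the error under the teacher gives the forward Fisher divergence. Averaging it under the student gives the *reverse Fisher divergence*
$$\mathcal L(\mu)=\mathbb E_{x\sim p_\mu}\|\nabla\log p_\mu(x)-\nabla\log\bar p(x)\|^2 .$$

For Gaussian mixture models (GMMs), the second choice suggests a simple picture. A misplaced student component pays roughly its squared distance to the nearest teacher mean, so it should be pulled to that mean. Tyurin (2026) confirmed this picture for a single target component, and along special trajectories for several components. The rest of the landscape was left unexplored. *Does every local minimum put the student components at teacher means? If not, how far from the teacher can GD stop?*

### 1.1 Related work

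Shah et al. (2023) analyzed GD on the forward divergence for two components, and locally for more. Zhang et al. (2025) showed that it can send student components to infinity even when the teacher is one Gaussian. Score-based losses are also insensitive to the weights of separated modes (Wenliang & Kanagawa, 2020), and the reverse KL divergence can miss modes (Soletskyi et al., 2024). Those two failures concern how mass is divided among true modes. At our local minima the student is far from all of them.

For the likelihood, Jin et al. (2016) constructed bad local optima. Chen et al. (2024) showed that local optima for separated mixtures still identify true means or averages of them. The effect of overparameterization on gradient EM is studied by Zhou et al. (2025) and Zhang et al. (2026).

**Reverse Fisher divergence with GMMs.** The closest work is Tyurin (2026), whose setting we use. For one target component, he proves convergence from every initialization. For $m$ separated components and $n$ student components, he proves convergence with probability $1-4\rho$ from random points on a sphere of radius $R^0\gtrsim nm^2\sqrt d\,\delta_{\max}^2/\rho$. His example of a bad initialization is an unstable stationary point. We know of no earlier result that locates the local minima of this loss for general GMM teachers.

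### 1.2 Motivation and contributions

If all stationary points away from the teacher means were unstable, the large sphere would only be a device of the proof. We show that this holds in low dimension and fails in high dimension.

♠ (**Arbitrary teacher and initialization**). Without any separation, GD contracts linearly to a ball of radius $O(\min\{d^{1/4},\sqrt{\log m}\}\delta_{\max}+\log(mn))$ around the teacher (Theorem 2.1).

♣ (**Local minima outside the convex hull**). Attracting strict local minima attain the first term, for all large $d$ and $m$, all large separations, and all $n$ (Theorem 3.1). The term $\log m$ is also necessary (Proposition 3.3), as is the factor $\sqrt d$ in the radius $R^0$ (Corollary 3.2).

♦ (**At most seven dimensions**). For separated teachers that span at most seven dimensions, every stationary point with a student mean away from the teacher means is a strict saddle (Theorem 4.1). Perturbed GD then reaches teacher means from every initialization in polynomial time (Corollary 4.4).

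♥ (**Proof techniques**). We show that the force between student components is always $O(\log n)$, and that the teacher acts through $2-\Delta$ applied to a smoothed convex function. The Laplacian term creates the local minima. In low dimension, an inequality for convex Lipschitz functions rules them out.

### 1.3 Preliminaries

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let
$$p_\mu=\frac1n\sum_{i=1}^n\varphi(\cdot-\mu_i),\qquad \bar p=\frac1m\sum_{a=1}^m\varphi(\cdot-\bar\mu_a).$$
GD is the iteration $\mu^{k+1}=\mu^k-\gamma\nabla\mathcal L(\mu^k)$.

Let $S$ be the multiset of teacher means, assumed not all equal. Its smallest and largest pairwise distances are $\delta_{\min}$ and $\delta_{\max}$, and its affine hull has dimension $d_*\le\min\{d,m-1\}$. Put
$$\ell=\log(2mn),\qquad \kappa=\min\{d_*^{1/4},\sqrt{\log m}\},\qquad \beta=\delta_{\max}\sqrt{\min\{d_*,\log m\}}+\ell .$$
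The letters $c,C$ denote positive absolute constants that may change between occurrences. Norms of derivatives are operator norms, $\xi$ is a standard Gaussian vector, and $\Delta$ is the Laplacian. We write
$$Pf(y)=\mathbb Ef(y+\xi),\qquad \mathcal Ff=(2-\Delta)Pf .$$

For a finite multiset $T$, let $r_\theta(x)\propto\varphi(x-\theta)$, $\theta\in T$, be weights summing to one. Define
$$m_T(x)=\sum_{\theta\in T}r_\theta(x)\theta,\qquad U_T(y)=\mathbb E\|m_T(y+\xi)-y\|^2 .$$
We write $\bar r_a,\bar m,\bar U$ for the teacher and $r_i,m_\mu,U_\mu$ for the student. If $\Pi$ is the orthogonal projection onto an affine subspace $V\supseteq S$, then
$$\bar m(x)=\bar m(\Pi x),\qquad \bar U(y)=\bar U(\Pi y)+\|y-\Pi y\|^2,\tag{1}$$
and $\bar U|_V$ is the function $\bar U$ of the same problem posed in $V$.

Finally, set
$$g(x)=\log\sum_a e^{\langle x,\bar\mu_a\rangle-\|\bar\mu_a\|^2/2},\qquad H=-\sum_a\bar r_a\log\bar r_a,\qquad Q=\sum_a\bar r_a\|\bar\mu_a\|^2 .$$
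Then $\nabla g=\bar m$ and $0\le H\le\log m$. Averaging the identity $\log\bar r_a=\langle x,\bar\mu_a\rangle-\|\bar\mu_a\|^2/2-g$ with weights $\bar r_a$ gives
$$Q=2H-2g+2\langle x,\bar m\rangle .\tag{2}$$
The following is proved in Appendix B.

**Proposition 1.1 (Structure of the loss).**

(a) *We have $\mathcal L(\mu)=\frac1n\sum_i\bar U(\mu_i)-M(\mu)$, where $M(\mu)=\frac1n\sum_iU_\mu(\mu_i)$. Moreover, $n\nabla_{\mu_i}M=\nabla U_\mu(\mu_i)$, and for all $\mu$,*
$$\|n\nabla_{\mu_i}M\|+\|n\nabla^2M\|\le C\log(2n),\qquad \|\nabla^3M\|\le C\log^{5/2}(2n).$$

(b) *We have $\bar U(y)=\|y\|^2-\mathcal Fg(y)+2PH(y)$.*

(c) *The derivatives of orders $1,2,3$ of $\bar U(y)-\|y-\bar\mu_1\|^2$ are bounded by $C\beta$.*

In particular, $\mathcal L$ is $(C\beta/n)$-smooth, so the standard step size has order $n/\beta$.

**One target component.** Let $\mathcal L_y$ be the loss for the teacher $\mathcal N(y,\mathbf I)$, and let $\mathbf Z$ have rows $\mu_i-y$. We use Lemmas 2.2–2.4 of Tyurin (2026). They give a symmetric matrix $\mathbf B=\mathbf B(\mu)$ with $0\preceq\mathbf B\preceq(1+128\log n)\mathbf I$ and
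$$n\nabla\mathcal L_y=2\mathbf B\mathbf Z,\qquad \langle\mathbf Z,\mathbf B\mathbf Z\rangle\ge\min\left\{\frac{\|\mathbf Z\|_F^4}{4n^2},\frac{\|\mathbf Z\|_F^2}2\right\}.\tag{3}$$

## 2 Approaching an Arbitrary Teacher

Our first result assumes nothing about the teacher or the initial means.

**Theorem 2.1 (Global contraction of GD).** *If $\gamma\le cn/\kappa^2$, then for every $\mu^0$, all $i\in[n]$ and all $k\ge0$,*
$$\|\mu_i^k-\bar\mu_1\|^2\le\left(1-\frac\gamma n\right)^k\|\mu_i^0-\bar\mu_1\|^2+C(\kappa\delta_{\max}+\ell)^2 .$$
*In particular, every stationary point satisfies $\operatorname{dist}(\mu_i,S)\le C(\kappa\delta_{\max}+\ell)$ for all $i$.*

*Proof.* Let $\Lambda=\kappa\delta_{\max}+\ell$. We claim that for all $y$, with $z=y-\bar\mu_1$,
$$\langle\nabla\bar U(y),z\rangle\ge\|z\|^2-C\Lambda\|z\|-C\Lambda^2 .\tag{4}$$
If $\kappa=\sqrt{\log m}$, then $\beta\le\Lambda$ and (4) follows from Proposition 1.1(c).

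Otherwise $\kappa^2=\sqrt{d_*}\le\log m$. Translate so that $y=0$ and $z=-\bar\mu_1$. Let $\bar\mu_b$ be a teacher mean of smallest norm $D$. Since $g(x)\ge\langle x,\bar\mu_b\rangle-D^2/2$, (2) gives
$$0\le Q(x)-D^2\le2\log m+2\max_a\langle x,\bar\mu_a-\bar\mu_b\rangle .$$
At $x=\xi$, the maximum has $L^2$ norm at most $C\delta_{\max}\sqrt{\log m}$. Therefore
$$2\langle\bar m,\bar\mu_1\rangle=\|z\|^2+Q-\sum_a\bar r_a\|\bar\mu_a-\bar\mu_1\|^2=\|z\|^2+D^2+f,$$
where $\|f(\xi)\|_{L^2}\le C(\delta_{\max}^2+\log m)$.

By (1), $\bar m(\xi)$ depends only on a $d_*$-dimensional projection $\xi_*$ of $\xi$. Proposition 1.1(b) and Lemma A.1 give
$$\langle\nabla\bar U(0),z\rangle\ge\mathbb E\big[\langle\bar m(\xi),\bar\mu_1\rangle\,(d_*+2-\|\xi_*\|^2)\big]-C\|z\|\log m .$$
The weight $d_*+2-\|\xi_*\|^2$ has mean $2$ and $L^2$ norm $\sqrt{4+2d_*}$. Hence the expectation is at least $\|z\|^2-C\sqrt{d_*}(\delta_{\max}^2+\log m)\ge\|z\|^2-C\Lambda^2$. This proves (4).

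Now let $z=\mu_i^k-\bar\mu_1$, $v=n\nabla_{\mu_i}\mathcal L(\mu^k)$ and $\eta=\gamma/n$. By (4), Proposition 1.1 and $\beta\le C\kappa\Lambda$,
$$\langle v,z\rangle\ge\tfrac34\|z\|^2-C\Lambda^2,\qquad \|v\|\le2\|z\|+C\kappa\Lambda .$$
For $\eta\le c/\kappa^2$, these give $\|z-\eta v\|^2\le(1-\eta)\|z\|^2+C\eta\Lambda^2$. Iterating proves the bound. For the last assertion, start GD at the stationary point. ∎

### 2.1 Discussion

The radius can exceed the diameter of the teacher by an unbounded factor. This may look like a weakness of the proof, because $\bar m$ takes its values in $\operatorname{conv}S$. Indeed, for one student component the reverse KL divergence has gradient $y-\mathbb E\bar m(y+\xi)$, so all its stationary points lie in $\operatorname{conv}S$. The next section shows that the factor $\kappa$ is real for the reverse Fisher divergence.

## 3 Local Minima Outside the Convex Hull

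We call $y_*\in\mathbb R^d$ a **trap** if the following holds *for every* $n\ge1$: the point $(y_*,\dots,y_*)$ is a strict local minimum of $\mathcal L$, and GD with any $\gamma\le cn/\beta$ converges to it from a neighborhood.

**Theorem 3.1 (The radius is sharp).** *For all $d,m\ge C$ there is a set $S_0\subset\mathbb R^d$ of at most $m$ points, with pairwise distances in $[\frac12,2]$, such that for all sufficiently large $\lambda$ the teacher $S=\lambda S_0$ has a trap $y_*$ with*
$$\operatorname{dist}(y_*,\operatorname{conv}S)\ge c\min\{d^{1/4},\sqrt{\log m}\}\,\delta_{\max}.$$

The same construction defeats random initialization.

**Corollary 3.2.** *There are a fixed finite set $S_0\subset\mathbb R^{d_0}$ and a point $y_0\in\mathbb R^{d_0}$ with the following property. Let $d\ge d_0$, $\lambda\ge C\log(2n)$, $S=\lambda S_0-y_0\subset\mathbb R^d$ and $\gamma\le cn/\lambda$. Draw each $\mu_i^0$ uniformly from the sphere of radius $R^0$. With probability at least $1-Cn(R^0)^2/d$,*
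$$\operatorname{dist}(\mu_i^k,\operatorname{conv}S)\ge\delta_{\max}\qquad\text{for all }i\text{ and }k .$$

Two further examples give an explicit dimension and show that the additive term $\log m$ is needed.

**Proposition 3.3.**

(a) *In dimension $1600$ there is a sequence of teachers with fixed $m$ and $\delta_{\min}\to\infty$, each with a trap at distance at least $\delta_{\max}/3$ from every teacher mean.*

(b) *For large $m$, the teacher on $\mathbb R$ with $m-1$ means at $0$ and one mean at $4$ has a trap at $\frac14\log m+O(1)$.*

All three results are proved in Appendix C.

### 3.1 Discussion

Theorems 2.1 and 3.1 together determine how far a local minimum can lie from a large-scale teacher: $\Theta(\min\{d^{1/4},\sqrt{\log m}\})$ diameters. The teachers are well conditioned, with $\delta_{\max}\le4\delta_{\min}$, and neither more separation nor more student components removes the trap. The loss there is $\bar U(y_*)\ge\operatorname{dist}(y_*,\operatorname{conv}S)^2$.

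Corollary 3.2 shows that the factor $\sqrt d$ in the initialization radius of Tyurin (2026) cannot be replaced by $d^{1/2-\varepsilon}$. His theorem covers all step sizes up to $\tilde\Theta(n)$, including those in the corollary. We do not claim that the traps attract GD when $\gamma\gg n/\beta$.

### 3.2 Proof technique

The teacher consists of two rings of means around a common axis, and the student approaches along that axis. The nearer ring has few points and the farther ring has many. Far away, the mean closest to the noisy sample $y+\xi$ belongs to the nearer ring. As the student approaches, the farther ring takes over, because one of its many points aligns better with $\xi$. The loss measures distance from $y$ rather than from $y+\xi$, so this switch *raises* it.

A barrier forms if the switch is sharp enough. We obtain the required sharpness from a symmetrized version of the random polytopes of Nazarov (2003). He used them to show that the $d^{1/4}$ bound of Ball (1993) on Gaussian surface area is tight. A homogeneity identity then gives stability in all directions orthogonal to the axis, and (3) extends the conclusion to every $n$.

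## 4 Learning Teachers That Span at Most Seven Dimensions

Here the ambient dimension $d$ is arbitrary. In particular, the results apply to every teacher with at most eight components.

**Theorem 4.1 (No distant local minima).** *Let $d_*\le7$ and $\zeta\in[0,1]$. Suppose that $\|n\nabla\mathcal L(\mu)\|\le\zeta$ and $n\nabla^2\mathcal L(\mu)\succeq-\mathbf I$. Then $\operatorname{dist}(\mu_i,S)\le C\ell$ for all $i$. If also $\delta_{\min}\ge C\ell$, then for all $i$,*
$$\operatorname{dist}(\mu_i,S)\le C(n^2\zeta)^{1/3}+e^{-c\delta_{\min}^2}.$$

*Proof.* We use two lemmas, proved in Appendix D. The first isolates the leading term of $\bar U$.

**Lemma 4.2.** *Suppose $D=\min_a\|\bar\mu_a\|>0$, and let*
$$h(x)=\max_a\big\{\langle x,\bar\mu_a\rangle/\|\bar\mu_a\|-(\|\bar\mu_a\|-D)\big\}.$$
*The gradient and Hessian of $\bar U+D\,\mathcal Fh$ at $0$ are bounded by $C_d\log m$, where $C_d$ depends only on the dimension.*

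The second is the only place where the number seven is used.

**Lemma 4.3.** *Let $h$ be convex and $1$-Lipschitz on $\mathbb R^{d}$, $d\le7$. Suppose $h(0)=0$ and $h(x)\ge\langle e,x\rangle$ for a unit vector $e$. Then*
$$\partial_e\mathcal Fh(0)+\tfrac34\Delta\mathcal Fh(0)\ge\tfrac1{10}.$$

By Proposition 1.1(a), $\|\nabla\bar U(\mu_i)\|\le C\ell$ and $\nabla^2\bar U(\mu_i)\succeq-C\ell\,\mathbf I$. Let $V$ be the affine hull of $S$. By (1), $\|\mu_i-\Pi\mu_i\|\le C\ell$, and the same derivative bounds hold for $\bar U|_V$ at $\Pi\mu_i$.

Work in $V$ with $\Pi\mu_i$ as the origin, and assume $D=\operatorname{dist}(0,S)>0$. The function $h$ of Lemma 4.2 satisfies the hypotheses of Lemma 4.3, with $e$ pointing to a nearest teacher mean. Hence
$$-C\ell\le\partial_e\bar U(0)+\tfrac34\Delta\bar U(0)\le-D/10+C\ell .$$
This proves the first claim.

Under the separation assumption, each student mean is now within $\delta_{\min}/16$ of a teacher mean. Let $\mathbf Z$ and $\mathbf B$ be the matrices in (3) for the group of students near $\bar\mu_a$, with $y=\bar\mu_a$. Apply Lemma A.2 to discard the other teacher means from $\bar U$, and the other groups from $U_\mu$. This gives
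$$\|2\mathbf B\mathbf Z\|_F\le\zeta':=\zeta+C\sqrt n\,(m+n)e^{-c\delta_{\min}^2}.$$
By (3) and Cauchy–Schwarz, $\|\mathbf Z\|_F\le\max\{(2n^2\zeta')^{1/3},\zeta'\}$. Since $\delta_{\min}\ge C\ell$, the polynomial factors in front of the exponential are absorbed by decreasing $c$. ∎

**Corollary 4.4.** *Let $d_*\le7$ and $\delta_{\min}\ge C\ell$.*

(a) *Let $\gamma\le cn/\beta$. For almost every $\mu^0$, if GD converges, then its limit satisfies $\operatorname{dist}(\mu_i,S)\le e^{-c\delta_{\min}^2}$ for all $i$.*

(b) *Let $\varepsilon,\rho\in(0,1)$. From every $\mu^0$, with probability at least $1-\rho$, the perturbed GD method of Jin et al. (2017) returns $\mu$ with $\operatorname{dist}(\mu_i,S)\le\varepsilon+e^{-c\delta_{\min}^2}$ for all $i$. The number of iterations is polynomial in $n$, $\delta_{\max}$, $1/\varepsilon$, $\mathcal L(\mu^0)$ and $\log(d/\rho)$.*

*Proof.* For a $C^2$ function with Hessian bounded by $L$ and step size below $1/L$, the initializations from which GD converges to a point with a negative Hessian eigenvalue form a null set (Panageas & Piliouras, 2017, Theorem 2). Theorem 4.1 with $\zeta=0$ gives (a).

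Let $f\ge0$ be $L$-smooth with $L_2$-Lipschitz Hessian, and let $\zeta\le L^2/L_2$. With probability $1-\rho$, perturbed GD finds a point with $\|\nabla f\|\le\zeta$ and $\nabla^2f\succeq-\sqrt{L_2\zeta}\,\mathbf I$ in $\tilde O(Lf(\mu^0)/\zeta^2)$ iterations. The hidden factor is polylogarithmic in these parameters, the dimension and $1/\rho$ (Jin et al., 2017, Theorem 3). For $f=n\mathcal L$, Proposition 1.1 allows $L=C\beta$ and $L_2=C(\beta+n\ell^{5/2})$, where $\ell\le\beta\le C\delta_{\max}$. Taking $\zeta=\min\{c\varepsilon^3/n^2,1/L_2\}$ gives (b). ∎

### 4.1 Discussion

The separation $C\log(2mn)$ does not depend on $d$ or on the initialization. The first part of Theorem 4.1 needs no separation, and Proposition 3.3(b) shows that its dependence on $m$ is optimal. Like the multi-component convergence theorem of Tyurin (2026), these results put each student at some teacher mean. They do not guarantee that every teacher mean is covered.

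## 5 Conclusion

The reverse Fisher divergence always brings the student into a bounded region around the teacher, and we have found the worst-case size of that region. Whether its local minima lie at the teacher means depends on the dimension those means span.

The first dimension in which distant traps exist at arbitrarily large separation lies between $8$ and $1600$, and we have not determined it. Our well-separated examples use very many components, and we have not quantified the scale $\lambda$ needed in Theorem 3.1. We also do not know whether the term $\log n$ in Theorem 2.1 is necessary.

## A Generic Lemmas

**Lemma A.1.** *For bounded $f$ and $j\le3$, we have $\|\nabla^jPf\|\le C\|f\|_\infty$. For Lipschitz $h$ on $\mathbb R^d$,*
$$\mathcal Fh(0)=\mathbb E[h(\xi)(d+2-\|\xi\|^2)],\qquad \nabla\mathcal Fh(0)=\mathbb E[h(\xi)\,\xi\,(d+4-\|\xi\|^2)],$$
$$\Delta\mathcal Fh(0)=\mathbb E[\langle\nabla h(\xi),\xi\rangle(d+4-\|\xi\|^2)].$$

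*Proof.* Differentiate $Pf(y+v)=\mathbb E[f(y+\xi)e^{\langle\xi,v\rangle-\|v\|^2/2}]$ at $v=0$. A $j$th derivative along a unit vector inserts a Hermite polynomial of one standard normal variable, which gives the bound. The same differentiation gives the first two identities. For the third, apply the second to each bounded function $\partial_jh$ and sum. ∎

**Lemma A.2.** *Let $\delta\ge2$ and $\emptyset\ne T_0\subseteq T$. Suppose $\|\theta-y\|\le\delta/8$ on $T_0$ and $\|\theta-y\|\ge\delta/2$ on $T\setminus T_0$. Then*
$$\|\nabla U_T(y)-\nabla U_{T_0}(y)\|\le C|T|e^{-c\delta^2}.$$

*Proof.* Take $y=0$. Then $\nabla U_T(0)=\mathbb E[\xi\|m_T(\xi)\|^2-2m_T(\xi)]$ and $m_T-m_{T_0}=\sum_{\theta\notin T_0}r_\theta(\theta-m_{T_0})$. Hence
$$\|m_T-m_{T_0}\|+\big|\|m_T\|^2-\|m_{T_0}\|^2\big|\le C\sum_{\theta\notin T_0}r_\theta\|\theta\|^2 .$$
Fix $\theta_0\in T_0$. For $\theta\notin T_0$ we have $\|\theta_0\|\le\|\theta\|/4$, so
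$$\mathbb Er_\theta^2\le\mathbb E\sqrt{r_\theta/r_{\theta_0}}=e^{\|\theta-\theta_0\|^2/8-(\|\theta\|^2-\|\theta_0\|^2)/4}\le e^{-5\|\theta\|^2/128}.$$
Test the difference of gradients against a unit vector and apply Cauchy–Schwarz. ∎

## B Proof of Proposition 1.1

**(a)** Let $\Theta$ be uniform on the student means and $x=\Theta+\xi$. Then $m_\mu(x)=\mathbb E[\Theta\mid x]$, so for bounded $f$,
$$\frac1n\sum_i\mathbb E\|f(\mu_i+\xi)-\mu_i\|^2=M(\mu)+\mathbb E_{p_\mu}\|f-m_\mu\|^2 .\tag{5}$$
The difference of the two scores is $m_\mu-\bar m$, so $f=\bar m$ gives the decomposition. This step is the classical identity for mismatched estimation; see Verdú (2010).

Fix $i$. Put $\theta_j=\mu_j-\mu_i$ and $w_i=m_\mu(\mu_i+\xi)-\mu_i=\sum_jr_j\theta_j$, where $r_j=r_j(\mu_i+\xi)$. Let $Y$ be the maximum of $|\langle\xi,\theta_j\rangle|/\|\theta_j\|$ over nonzero $\theta_j$, or $0$ if there are none. If $\|\theta_j\|\ge4Y$, then
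$$r_j\le r_j/r_i=e^{\langle\xi,\theta_j\rangle-\|\theta_j\|^2/2}\le e^{-\|\theta_j\|^2/4}.$$
Splitting the sum at $\|\theta_j\|=4Y+\sqrt{8\log(2n)}$ gives, for $1\le q\le5$,
$$\mathbb E\sum_jr_j\|\theta_j\|^q\le C\,\mathbb E\big(Y+\sqrt{\log(2n)}\big)^q\le C\log^{q/2}(2n).\tag{6}$$
In particular, $\mathbb E\|w_i\|^4\le C\log^2(2n)$.

Write $M=\frac1n\sum_i\mathbb E\|w_i\|^2$ and move $\mu$ along a unit vector $v$. The exponents $\langle\xi,\theta_j\rangle-\|\theta_j\|^2/2$ have first derivatives bounded by $Y'+2\|\theta_j\|$, where $Y'=\max_j|\langle\xi,v_j-v_i\rangle|$. Their second derivatives are bounded by $4$, and the higher ones vanish. By the product rule and Hölder's inequality for the weights $r_j$, the first three derivatives of $\|w_i\|^2$ are at most $C\sum_jr_j(1+Y'+\|\theta_j\|)^5$. With (6), this shows that $M\in C^3$ and gives the bound on $\nabla^3M$.

For the lower derivatives, apply (5) at $\mu+tv$ with $f=m_\mu$:
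$$M(\mu+tv)=\frac1n\sum_iU_\mu(\mu_i+tv_i)-t^2\,\mathbb E_{p_\mu}\|\dot m\|^2+o(t^2),$$
where
$$\dot m(x)=\sum_ir_i(x)\big[v_i+(\mu_i-m_\mu(x))\langle x-\mu_i,v_i\rangle\big].$$
Thus $n\nabla_{\mu_i}M=\nabla U_\mu(\mu_i)$. Since $U_\mu(\mu_i+u)=\mathbb E[\|w_i-u\|^2e^{\langle\xi,u\rangle-\|u\|^2/2}]$, Cauchy–Schwarz and (6) bound the gradient and Hessian of $U_\mu$ at $\mu_i$ by $C\log(2n)$. Jensen's inequality and $nr_ip_\mu=\varphi(\cdot-\mu_i)$ give
$$n\,\mathbb E_{p_\mu}\|\dot m\|^2\le\sum_i\mathbb E\|v_i-w_i\langle\xi,v_i\rangle\|^2\le C\log(2n)\|v\|^2 .$$
This proves the Hessian bound.

**(b)** We have $\Delta g=Q-\|\bar m\|^2$, so (2) gives $\|\bar m\|^2=2H-2g+2\langle x,\bar m\rangle-\Delta g$. With all functions evaluated at $y+\xi$,
$$\bar U(y)=\|y\|^2+\mathbb E\big[2H-2g+2\langle\xi,\nabla g\rangle-\Delta g\big].$$
Stein's identity gives $\mathbb E\langle\xi,\nabla g\rangle=\mathbb E\Delta g$, which proves (b).

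**(c)** Translate so that $\bar\mu_1=0$. By Lemma A.1, the derivatives of $PH$ are at most $C\log m$. Those of $Pg$ are at most $C\delta_{\max}$, because $\|\nabla g\|\le\delta_{\max}$.

Let $P'$ be Gaussian smoothing with variance $1/2$. Then $\Delta Pg=P'(\Delta P'g)$, and
$$|\Delta P'g(y)|=\sqrt2\,\big|\mathbb E\langle\xi,\bar m(y+\xi/\sqrt2)\rangle\big|\le\sqrt2\,\mathbb E\max_a|\langle\xi,\bar\mu_a\rangle|\le C\beta .$$
The bound of Lemma A.1 also holds for $P'$, which completes the proof. ∎

## C Proofs for Section 3

### C.1 Auxiliary lemmas

**Lemma C.1.** *Let $V\supseteq S$ be an affine subspace and $y_*\in V$. If $\bar U|_V$ has zero gradient and Hessian $\succ2\mathbf I$ at $y_*$, then $y_*$ is a trap.*

*Proof.* Let $\Psi(y)=\bar U(y)-\|y-y_*\|^2$. By (1), $\Psi=\Psi\circ\Pi$. So $\nabla\Psi(y_*)=0$, and $0\preceq\nabla^2\Psi\preceq C\beta\mathbf I$ on a ball of some radius $\varrho$ around $y_*$. Proposition 1.1(a) gives
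$$\mathcal L(\mu)=\mathcal L_{y_*}(\mu)+\frac1n\sum_i\Psi(\mu_i).$$
By (3), the nonnegative function $\mathcal L_{y_*}$ vanishes only at $\mathbf Z=0$. Hence $\mathbf Z=0$ is a strict local minimum of $\mathcal L$.

Let $\mathbf E$ have rows $\nabla\Psi(\mu_i)$, and let $\eta=\gamma/n\le c/\beta$. A GD step is $\mathbf Z^+=\mathbf Z-\eta(2\mathbf B\mathbf Z+\mathbf E)$. If $\|\mathbf Z\|_F\le\varrho$, then
$$\|\mathbf E\|_F^2\le C\beta\langle\mathbf Z,\mathbf E\rangle,\qquad \|\mathbf B\mathbf Z\|_F^2\le C\beta\langle\mathbf Z,\mathbf B\mathbf Z\rangle .$$
Therefore $\|\mathbf Z^+\|_F^2\le\|\mathbf Z\|_F^2-\eta\langle\mathbf Z,\mathbf B\mathbf Z\rangle$, and (3) forces $\mathbf Z^k\to0$. ∎

Let $N$ be a power of two, and index the coordinates of $\mathbb R^N$ by $\mathbb F_2^{\log_2N}$. The maps $(\omega x)_j=\pm(-1)^{b\cdot j}x_{j+a}$ form a group $\Gamma$ of $2N^2$ orthogonal matrices. It contains $-\mathbf I$, and its elements other than $\pm\mathbf I$ are traceless. Only scalar matrices commute with $\Gamma$: the sign changes force such a matrix to be diagonal, and the shifts force its diagonal to be constant.

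Put $\tau=N^{1/4}$ and $h_T(x)=\max_{\theta\in T}\langle x,\theta\rangle$.

**Lemma C.2.** *There is an absolute constant $K_0$ such that, for large $N$ and $\sigma\in\{\tau,4\tau\}$, some $\Gamma$-invariant set $T_\sigma$ of at most $\frac12e^{9\tau^2}$ unit vectors has pairwise distances at least $1$ and satisfies*
$$\mathbb P\big(|h_{T_\sigma}(\xi)-\sigma|>K_0/\tau\big)\le1/8 .$$

*Proof.* Let $T$ be the union of the orbits of $J=\lceil\sigma e^{\sigma^2/2}/|\Gamma|\rceil$ independent uniform unit vectors. The size bound holds for large $N$.

Call a unit vector $\theta$ *good* if $\langle\omega\theta,\theta\rangle\le\frac12$ for all $\omega\ne\mathbf I$. For traceless $\omega$, this function of $\theta$ is $2$-Lipschitz and has mean zero on the sphere. By concentration, it exceeds $\frac12$ with probability at most $Ce^{-cN}$. The same bound holds for the inner product of two independent uniform unit vectors. A union bound over $e^{O(\sqrt N)}$ events gives the distance condition with probability $1-o(1)$.

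Let $v$ be uniform on the sphere and $p(u)=\mathbb P(\sqrt Nv_1>u)$. The density of $\sqrt Nv_1$ is $(1-u^2/N)_+^{(N-3)/2}$ times a factor tending to $(2\pi)^{-1/2}$. It is at most $Ce^{-u^2/2}$ everywhere. It is at least $ce^{-u^2/2}$ for $|u|\le6\tau$, because $u^4/N$ is bounded there. Thus
$$p(u)\le Ce^{-u^2/2}/u\quad(u\ge1),\qquad p(u)\ge ce^{-u^2/2}/u\quad(1\le u\le5\tau).$$

Fix a good $\theta$ and $u\in[\tau/2,5\tau]$, and consider the events $\{\sqrt N\langle v,\omega\theta\rangle>u\}$, $\omega\in\Gamma$. For $\omega\ne\omega'$ we have $\|\omega\theta+\omega'\theta\|\le\sqrt3$. So any two of these events intersect with probability at most $p(2u/\sqrt3)\le Ce^{-u^2/6}p(u)$. By Bonferroni's inequalities, their union has probability $\pi(u)\in[\frac12|\Gamma|p(u),|\Gamma|p(u)]$ for large $N$.

For fixed $L\ge1$ and large $N$, it follows that $J\pi(\sigma+L/\sigma)\le Ce^{-L}$ and $J\pi(\sigma-L/\sigma)\ge ce^L$. Independence of the orbits gives
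$$\mathbb P\big(|\sqrt N\,h_T(\theta)-\sigma|>L/\sigma\big)\le Ce^{-L}+e^{-ce^L}.$$

Now write $\xi=\|\xi\|\theta$. The direction $\theta$ is good with probability $1-o(1)$. Also $|\|\xi\|/\sqrt N-1|\le L/\tau^2$, except with probability at most $2/L^2$. For a large absolute $L$, we get $|h_T(\xi)-\sigma|\le6L/\tau$ with probability at least $31/32$ over $(T,\xi)$. By Markov's inequality, $T$ has the required concentration with probability at least $3/4$. Hence some $T$ satisfies both conditions. ∎

### C.2 Proof of Theorem 3.1

**(Construction).** Let $N$ be the largest power of two with $N\le\min\{d-1,(\log m)^2/81\}$. We may assume that $N$ exceeds any given absolute constant. Put
$$K=\max\{2K_0,18\},\qquad \epsilon=K/\tau,\qquad q=\frac3{4\epsilon^2}-1,\qquad D=\frac{q\epsilon}2\ge\frac\tau{4K}.$$
With $A_1=T_\tau$ and $A_2=\frac12T_{4\tau}$, define
$$S_0=(\{-D\}\times A_1)\cup(\{-D-\epsilon\}\times A_2)\subset V=\mathbb R\times\mathbb R^N .$$
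Then $|S_0|\le e^{9\tau^2}\le m$, and all pairwise distances lie in $[\frac12,2]$. All points have the same norm, since $(D+\epsilon)^2+\frac14=D^2+1$. We work in $V$, with coordinates $y=(t,x)$.

Let $h=h_{S_0}$, $G=Ph$ and $F=\mathcal Fh$. For the teacher $\lambda S_0$, equality of norms gives
$$g(y)=\lambda h(y)+\log\sum_{u\in S_0}e^{\lambda(\langle y,u\rangle-h(y))}+\text{const}.$$
The middle term and $H$ lie in $[0,\log m]$, and both tend to zero almost everywhere as $\lambda\to\infty$. By Proposition 1.1(b) and dominated convergence,
$$\bar U(y)=\text{const}+\|y\|^2-\lambda F(y)+o(1)\qquad\text{in }C^2\text{ on compact sets}.\tag{7}$$

Both $F$ and $\bar U$ are $\Gamma$-invariant in $x$. On the axis $x=0$, their $x$-gradients and mixed second derivatives therefore vanish, and their $x$-Hessians are scalar. Write $\phi(t)=F(t,0)$ and $\nabla_x^2F(t,0)=-\alpha(t)\mathbf I$.

Since $h$ is positively homogeneous, Stein's and Euler's identities give
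$$\Delta G=\mathbb E\langle\xi,\nabla h(y+\xi)\rangle=G-\langle y,\nabla G\rangle,\qquad F=G+\langle y,\nabla G\rangle .\tag{8}$$

**(Along the axis).** Split the Gaussian vector in $V$ as $(\xi_0,\xi')$, and let $W=h_{A_2}(\xi')-h_{A_1}(\xi')-\epsilon\xi_0$. Because of the independent term $\epsilon\xi_0$, the variable $W$ has a smooth density $f$ with $|f'|\le1/(4\epsilon^2)$. We have
$$G(t,0)=-Dt+\mathbb Eh_{A_1}(\xi')+\mathbb E(W-\epsilon t)_+ .$$
In particular $\partial_tG(t,0)\le-D$. With $s=\epsilon t$, (8) gives
$$\phi'(t)=\epsilon\big[sf(s)-2\,\mathbb P(W>s)-q\big],\qquad \phi''(t)=\epsilon^2\big[3f(s)+sf'(s)\big]\ge-|s|/4 .\tag{9}$$

By Lemma C.2, $\mathbb P(|W-\tau|\le3\epsilon)\ge\frac34\,\mathbb P(|\xi_0|\le2)>\frac23$. So some $s_1\ge\tau/2$ has $f(s_1)\ge1/(9\epsilon)$, and
$$s_1f(s_1)\ge\frac K{18\epsilon^2}\ge\frac1{\epsilon^2}>q+2 .$$
Thus $\phi'(s_1/\epsilon)>0$. Since $f$ is integrable, $\liminf_{s\to\infty}sf(s)=0$, so $\phi'$ is negative somewhere further right.

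The function $\phi$ is real analytic, because $G$ is a Gaussian convolution. Hence $\phi'$ has an isolated zero $t_0$ where it changes from positive to negative, with $s_0=\epsilon t_0\ge\tau/2$. The point $y_0=(t_0,0)$ is stationary for $F$.

**(Across the axis).** By (8), $\Delta F=3\Delta G+\langle y,\nabla\Delta G\rangle$. At $y_0$, stationarity of $F=2G-\Delta G$ gives $\nabla\Delta G=2\nabla G$. Since $S_0$ has diameter at most $2$, (8) also gives
$$\Delta G\le\mathbb Eh(\xi)\le2\sqrt{2\log|S_0|}\le9\tau\le18s_0 .$$
Combining these facts with (9), at $y_0$ we obtain
$$-N\alpha(t_0)=\Delta F-\phi''(t_0)\le54s_0-2Dt_0+\frac{s_0}4=\Big(54+\frac14-q\Big)s_0<0,$$
because $q\to\infty$ with $N$. So $\alpha(t_0)>0$.

**(Finite scale).** By (7) and the sign change of $\phi'$, the function $\bar U$ has stationary points $(t_\lambda,0)$ with $t_\lambda\to t_0$. They satisfy $\lambda\phi'(t_\lambda)\to2t_0>0$, so $t_\lambda<t_0$ for large $\lambda$.

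The zero of $\phi'$ has finite order, so $\phi''/\phi'\to-\infty$ as $t\uparrow t_0$. Consequently $-\lambda\phi''(t_\lambda)\to\infty$. Also $\lambda\alpha(t_\lambda)\to\infty$. By (7), all eigenvalues of $\nabla^2\bar U(t_\lambda,0)$ in $V$ tend to infinity.

Lemma C.1 shows that $y_*=(t_\lambda,0)$ is a trap. Finally, $\operatorname{conv}S\subset\{t\le-\lambda D\}$ and $t_\lambda>0$. Hence $\operatorname{dist}(y_*,\operatorname{conv}S)\ge\lambda D\ge\tau\delta_{\max}/(8K)$. ∎

### C.3 Proof of Corollary 3.2

Fix one $N$ for which the construction works and $D\ge2$, and let $d_0=N+1$. Translate everything by $y_0$, so that the teacher is $\lambda S_0$ and the initial sphere is centered at $y_0$. For $y=(t,x)\in V$, Taylor expansion in $x$ gives
$$\langle\nabla F(y),y-y_0\rangle=(t-t_0)\phi'(t)-\alpha(t_0)\|x\|^2+O(\|y-y_0\|\|x\|^2).$$
This is negative for $0<\|y-y_0\|\le\varrho$, with some fixed $\varrho<t_0$.

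Let $z=\Pi\mu_i-y_0$ and $v=\Pi(n\nabla_{\mu_i}\mathcal L)$. If $\|z\|\le\varrho$, then (1), (7) and Proposition 1.1(a) give $v=-\lambda\nabla F(\Pi\mu_i)+O(\log(2n))$. For $\lambda\ge C\log(2n)$, compactness yields $\|v\|\le C\lambda$ on this ball, and $\langle v,z\rangle\ge c\lambda$ when $\varrho/2\le\|z\|\le\varrho$.

Choose the constant in $\gamma\le cn/\lambda$ small. Then a step moves $z$ by at most $\varrho/2$, and it does not increase $\|z\|$ on the outer shell. So the condition $\|z\|\le\varrho$ is preserved. It implies $\operatorname{dist}(\mu_i,\operatorname{conv}S)\ge\lambda D\ge\delta_{\max}$.

Initially $\mathbb E\|z\|^2=d_0(R^0)^2/d$. Markov's inequality and a union bound over $i$ finish the proof. ∎

### C.4 Proof of Proposition 3.3

**(a)** Let $d=1600$ and $W=\|\xi\|-\|\xi\|_\infty$. Polar coordinates show that $W$ has a continuous density $f$ on $(0,\infty)$. We have $\mathbb EW\ge\sqrt{d-1}-\sqrt{2\log(2d)}>35.8$. The gradient of $W$ has squared norm at most $2$, so the Gaussian Poincaré inequality gives $\operatorname{Var}W\le2$.

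By Chebyshev's inequality, $\mathbb P(|W-\mathbb EW|\le\sqrt6)\ge\frac23$. Hence some $s\ge33$ has $f(s)\ge\frac18$.

Let $h(x)=\max\{\|x\|_\infty,\|x\|-s\}$ and
$$j(\sigma)=\mathbb Eh(\sigma\xi)=\sigma\,\mathbb E\|\xi\|_\infty+\mathbb E(\sigma W-s)_+ .$$
The heat equation gives $j'(1)=\Delta Ph(0)$ and $j''(1)=\Delta Ph(0)+\Delta^2Ph(0)$. Therefore
$$\Delta\mathcal Fh(0)=3j'(1)-j''(1)\le3\,\mathbb E\|\xi\|-s^2f(s)\le120-136<0 .$$

This strict inequality survives replacing $\|x\|$ by $h_T(x)$ for a sufficiently fine finite net $T$ of the unit sphere. Choose $T$ invariant under signed permutations and containing no coordinate vector. Let $S=\{\pm\lambda e_1,\dots,\pm\lambda e_d\}\cup(\lambda+s)T$.

By Lemma 4.2, $\Delta\bar U(0)\to\infty$ as $\lambda\to\infty$. By symmetry, $\nabla\bar U(0)=0$ and $\nabla^2\bar U(0)$ is scalar. Lemma C.1 shows that $0$ is a trap. Its distance to $S$ is $\lambda$, while $\delta_{\max}=2(\lambda+s)$ and $\delta_{\min}\to\infty$.

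**(b)** Let $x_0=2+\frac14\log(m-1)$. Then $\bar m(x_0+t)=4/(1+e^{-4t})$, so
$$\bar U(x_0+t)=x_0^2+2x_0\,(t-J(t))+J_2(t),$$
where $J(t)=\mathbb E\bar m(x_0+t+\xi)$ and $J_2(t)=\mathbb E(t-\bar m(x_0+t+\xi))^2$ do not depend on $m$.

The function $J'/4$ is the density of $\xi+X/4$, with $X$ an independent standard logistic variable. So $J'$ is log-concave and vanishes at infinity. By Jensen's inequality,
$$J'(0)=4\,\mathbb E\varphi(X/4)\ge4(2\pi)^{-1/2}e^{-\pi^2/96}>1 .$$
Hence some $t_1>0$ has $J'(t_1)=1$ and $J''(t_1)<0$. As $m\to\infty$, $\bar U$ therefore has a stationary point at $x_0+t_1+o(1)$, where $\bar U''\to\infty$. Apply Lemma C.1. ∎

## D Missing Steps in the Proof of Theorem 4.1

**Proof of Lemma 4.2.** Let $\theta_a=\bar\mu_a/\|\bar\mu_a\|$ and $b_a=\|\bar\mu_a\|-D\ge0$. Then
$$\langle x,\bar\mu_a\rangle-\tfrac12\|\bar\mu_a\|^2+\tfrac12D^2=D\big(\langle x,\theta_a\rangle-b_a\big)+\big(b_a\langle x,\theta_a\rangle-\tfrac12b_a^2\big).$$
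The last bracket is at most $\|x\|^2/2$ for every $a$. An index attaining $h(x)$ has $b_a\le2\|x\|$, because $h(x)\ge-\|x\|$. For that index the bracket is at least $-4\|x\|^2$. Hence
$$|g(x)+D^2/2-Dh(x)|\le4\|x\|^2+\log m .$$
Derivatives of $\mathcal Ff$ at $0$ are Gaussian integrals of $f$ against fixed polynomials. The claim now follows from Proposition 1.1(b) and Lemma A.1. ∎

**Proof of Lemma 4.3.** Adding variables on which $h$ does not depend changes nothing, so take $d=7$ and $e=e_1$. Let $\psi(x)=h(x)-x_1\ge0$.

For a unit vector $\theta$, the function $t\mapsto\psi(t\theta)$ is convex and nondecreasing on $[0,\infty)$. It vanishes at $0$ and has slope at most $1-\theta_1$. So
$$\psi(t\theta)=\int_{[0,\infty)}(t-s)_+\,\nu_\theta(ds)$$
for a nonnegative measure $\nu_\theta$ of mass at most $1-\theta_1$.

Write $\xi=X\theta$, where $X$ has density $Kx^6e^{-x^2/2}$ and now $K=\sqrt{2/\pi}/15$. By Lemma A.1,
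$$\partial_1\mathcal Fh(0)+\tfrac34\Delta\mathcal Fh(0)=2+\mathbb E_\theta\int\big(\theta_1u(s)+\tfrac34w(s)\big)\,\nu_\theta(ds),\tag{10}$$
where $w(s)=\mathbb E[X(11-X^2)\mathbf 1\{X>s\}]$ and $u(s)=\int_s^\infty w$. Differentiation verifies the formulas
$$w(s)=K(144+72s^2+18s^4+3s^6-s^8)e^{-s^2/2},$$
$$u(s)=28\,\mathbb P(\xi_1>s)+K(66s-2s^3-4s^5-s^7)e^{-s^2/2}.$$

The function $w$ decreases on $[0,\sqrt{11}]$ and then increases to $0$, so it has a single zero $s_*<\sqrt{11}$. We have
$$u(0)=14,\qquad w(0)=144K>7.65,\qquad w\ge-7534Ke^{-11/2}>-1.7 .$$
Using $s^je^{-s^2/2}\le(j/e)^{j/2}$, we also have
$$u\ge-K\big[2(3/e)^{3/2}+4(5/e)^{5/2}+(7/e)^{7/2}\big]>-2.6 .$$

Let $\chi(s)=\theta_1u(s)+\frac34w(s)$. We claim that for all $s\ge0$,
$$\chi(s)\ge-1.275-2.6\,(\theta_1)_+-14\,(-\theta_1-\tfrac12)_+ .\tag{11}$$
For $\theta_1\ge0$, this follows from the lower bounds on $u$ and $w$. Let $\theta_1<0$. On $[s_*,\infty)$ we have $u\le0$, so $\chi\ge-1.275$. At $s=0$, (11) follows from the values of $u(0)$ and $w(0)$.

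It remains to show that the minimum of $\chi$ on $[0,s_*]$ is attained at an endpoint. The function $-w'=Ks^7(11-s^2)e^{-s^2/2}$ is log-concave on $(0,\sqrt{11})$, so its hazard rate $-w'/(w-w(\sqrt{11}))$ is nondecreasing. The factor $(w-w(\sqrt{11}))/w$ is positive and increasing on $(0,s_*)$. Hence $-w'/w$ is nondecreasing there. It follows that
$$\chi'=w\cdot\big(|\theta_1|+\tfrac34w'/w\big)$$
can change sign only from positive to negative. This proves (11).

In dimension seven, $\theta_1$ has density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Direct integration gives
$$\mathbb E[(1-\theta_1)(\theta_1)_+]=\tfrac{19}{224},\qquad \mathbb E(-\theta_1-\tfrac12)_+=\tfrac{29}{2048}.$$
Insert (11) into (10), use the mass bound on $\nu_\theta$, and bound $1-\theta_1$ by $2$ in the last term. The left side of (10) is at least
$$2-1.275-2.6\cdot\tfrac{19}{224}-28\cdot\tfrac{29}{2048}>0.1 .\qquad∎$$
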